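\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Linear Regression: Inference When Cluster Estimates Do Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the mean coefficient of a linear regression with $G$ clusters, many of which are too small or too collinear to yield a least squares estimate. Regressors are drawn independently within each cluster from a cluster-specific law, which may be arbitrarily related to the cluster's bounded coefficient vector. Cluster sizes are independent of both, and errors may be dependent within clusters. Under moment conditions, and for sizes $N$ drawn from a fixed law, we show that $\sqrt G$-consistent estimation requires the sizes to be sufficiently unbalanced, and we find the thresholds. Suppose first that the scaled population Gram matrices have eigenvalues in $[a,b]$. Bounded sizes then leave the mean unidentified. If $\PP(N>m)^{1/m}\to\rho$, the minimax mean squared error is of order $1/G$ for $\rho>1-a$. For $0<\rho<1-a$ it is $G^{-\omega+o(1)}$, where $\omega<1$ is a harmonic measure in an explicit plane domain. Suppose instead that the inverse population Gram matrix has only $p$ moments, that sizes have a Pareto tail of index $s\ge1$, and that the errors are strictly exogenous with covariance eigenvalues at most of order $N^\delta$. Then the order $1/G$ is attainable if and only if $p\ge s+\delta$. In both $\sqrt G$ regimes one estimator, which inverts no matrix, is asymptotically normal and yields a Wald-type test.
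\end{abstract}
\vspace{0.2cm}
\noindent {\bf Key Words:} Correlated random coefficients, cluster dependence, unbalanced clusters, minimax rate.
\vspace{0.2cm}

\noindent {\bf JEL Classification: C13, C14, C21}

\section{Introduction}

Cross-section data in economics often come in clusters, such as households in a village or plants in an industry, and regression coefficients need not be the same in different clusters. Their mean is then a natural parameter. If the coefficients are related to the distribution of the regressors, pooled ordinary least squares (POLS) estimates a weighted mean instead. The standard remedy is to fit each cluster separately and average the results (\cite{chamberlain}, \cite{pesaran}).

Unequal cluster sizes are usually regarded as an obstacle. \cite{hansen} and \cite{djogbenou} restrict the share of the largest cluster, and \cite{kojevnikov} and \cite{chiang} show what fails without such a restriction. \cite{dey} show that the average of the cluster estimates is consistent however unbalanced the sizes are, under weak, semi-strong or strong dependence of the errors. They assume, however, that the inverse of each cluster's \emph{sample} Gram matrix has a bounded moment of order $p>1$. This excludes any cluster with fewer observations than regressors. It also excludes any sampled dummy variable that can vanish throughout a cluster. Their own data illustrate the difficulty.

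\textit{Example 1}: Among the 162 industries of Maharashtra in the Annual Survey of Industries, 17 have over 500 units, while 56 have between 1 and 25. A regression with several controls cannot be fitted in the smallest of these.

\textit{Example 2}: A first stage unit of India's Household Consumption Expenditure Survey has at most 18 households. A characteristic shared by a tenth of the local population is missing from a random sample of 18 with probability $0.15$.

Discarding the clusters that cannot be fitted changes the estimand. So the question remains: for which cluster sizes can the mean coefficient be estimated, and how well?

For panels, \cite{chamberlain} and \cite{arellano} require more observations per unit than coefficients. \cite{graham} treat the case of equality, at a rate slower than $\sqrt G$; see also \cite{chen}. \cite{botosaru} allow fewer observations by combining the restrictions that different regressor histories place on the moments of the coefficients. With discrete regressors, \cite{chernozhukov} give bounds that tighten as the panel lengthens.

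In this paper, we use two features of clustered cross-sections: units are sampled within their cluster, and cluster sizes vary. Each cluster has its own coefficient vector $\beta_g$ and its own regressor law, with population Gram matrix $Q_g$. We leave the relation between the two unrestricted, and assume that the size $N_g$ is independent of both. After scaling the regressors,
\begin{equation}\label{eq:series}
\E[\beta_g]=\sum_{m\ge0}\E\left[(I-Q_g)^mQ_g\beta_g\right].
\end{equation}
Any cluster with more than $m$ observations gives an unbiased estimate of the $m$th term, whatever the number of regressors. Small clusters can therefore supply the early terms, and large clusters the later ones. The problem is to determine when the large clusters are numerous enough, and what can be achieved when they are not.

We obtain three main results. First, when the eigenvalues of $Q_g$ lie in $[a,b]$, the critical tail for the cluster sizes is $\PP(N_g>m)=(1-a)^m$. Exponentially heavier tails give the rate $\sqrt G$, even if nearly all clusters are singletons. For lighter exponential tails no estimator attains this rate, and we find the exact minimax exponent. We also treat bounded and Poisson-like sizes (Theorem \ref{thm:main}). Second, when $Q_g^{-1}$ has only $p$ moments, sizes have Pareto index $s\ge1$, and strictly exogenous errors have dependence exponent $\delta\in[0,1]$, the rate $\sqrt G$ is attainable exactly when $p\ge s+\delta$ (Theorem \ref{thm:pareto}). Third, one Wald-type test is valid in both $\sqrt G$ regimes (Theorem \ref{thm:wald}). To our knowledge these thresholds and rates are new.

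Several of the tools are borrowed. Products of independent factors are used to estimate a matrix inverse by \cite{agarwal}, and our fourth moment condition is that of \cite{bach}. Reweighting a randomly truncated series goes back at least to \cite{mcleish} and \cite{rhee}; here the truncation point is the cluster size. Chebyshev bounds and moment matching appear in \cite{wu} and, for the fixed effects logit model, in \cite{davezies}. Complex-analytic methods for mixtures are used by \cite{psw} and \cite{pw}. For a single high-dimensional regression, \cite{kong} approximate the inverse covariance by polynomials, and \cite{lu} finds a minimax exponent given by elliptic integrals when the dimension is a fixed multiple of the sample size. In our problem the dimension is fixed, and the exponent is governed by the distribution of the cluster sizes.

Section \ref{sec:model} sets out the model and the estimator, and gives the rates for well-conditioned regressors. Section \ref{sec:ill} allows nearly singular $Q_g$, develops the test, and examines POLS. Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

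\section{Model with Well-Conditioned Regressors}\label{sec:model}

Consider the model
\begin{equation}\label{eq:model}
Y_{gi}=X_{gi}'\beta_g+\epsilon_{gi},\qquad i=1,\ldots,N_g;\quad g=1,\ldots,G,
\end{equation}
where $X_{gi}$ is $k\times1$ and $N_g\ge1$. In stacked form, $Y_g=X_g\beta_g+\epsilon_g$. Cluster $g$ has an unobserved \emph{type} $\xi_g=(\beta_g,F_g)$, where $F_g$ is a law on $\mathbb R^k$. Put $Q_g=\int xx'\,dF_g(x)$ and $\lambda_g=\lambda_{\min}(Q_g)$. The parameter of interest is $\beta=\E[\beta_g]$.

\begin{assumption}\label{a:sampling}
Given the sizes, the triples $(\xi_g,X_g,\epsilon_g)$ are independent, and the law of the $g$th triple is determined by $N_g$. The law of $\xi_g$ does not depend on $N_g$. Given $(N_g,\xi_g)$, the vectors $X_{g1},\ldots,X_{gN_g}$ are independent with law $F_g$.
\end{assumption}

Independence of size and type holds by design in a two-stage survey whose sample sizes are chosen without regard to the clusters. Otherwise it is a substantive restriction (see \cite{bugni}). Remark \ref{rem:informative} shows that it cannot simply be dropped.

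\begin{assumption}\label{a:scale}
Almost surely, $\lambda_g>0$, $\int\|x\|^2xx'\,dF_g(x)\preceq Q_g$, and $\|\beta_g\|\le1$.
\end{assumption}

The second condition holds if $\|X_{gi}\|\le1$, and for centered normal regressors if $\tr Q_g\le1/3$. In practice it means dividing the regressors by a known bound on their scale. It implies $(\tr Q_g)^2\le\int\|x\|^4dF_g\le\tr Q_g$, so $\tr Q_g\le1$.

\begin{assumption}\label{a:errors}
Let $\mathcal F_{gi}$ be generated by $N_g$, $\xi_g$ and $\{X_{gl}:l\ne i\}$. For some $\sigma<\infty$,
\[
\E[X_{gi}\epsilon_{gi}\mid\mathcal F_{gi}]=0,\qquad \E\left[\|X_{gi}\epsilon_{gi}\|^2\mid\mathcal F_{gi}\right]\le\sigma^2 .
\]
\end{assumption}

This covers strictly exogenous errors with conditional variances at most $\sigma^2$ and any dependence within clusters. It also allows a misspecified regression in which the pairs $(X_{gi},Y_{gi})$ are sampled at random and $\beta_g$ is the cluster's projection coefficient.

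\begin{assumption}\label{a:ab}
Almost surely $aI\preceq Q_g\preceq bI$, where $0<a<b<1$ and $b\le1-(k-1)a$.
\end{assumption}

Since $\tr Q_g\le1$, the last inequality costs no generality. For $k\ge2$, the choice $b=1-(k-1)a$ leaves only the lower bound on $Q_g$.

\begin{definition}
Fix a unit vector $c$ and let $\theta=c'\beta$. The minimax risk is $\RR=\inf_{\hat\theta}\sup\E(\hat\theta-\theta)^2$. The supremum is over all laws satisfying the assumptions in force, with their constants fixed. The sizes are either given numbers or independent draws from a given law. We write
\[
G_m=\#\{g:N_g>m\},\qquad S_m=\PP(N_g>m),\qquad m\ge0 .
\]
The notation $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$.
\end{definition}

\subsection{The Proposed Estimator}

Let $W_{gi}=I-X_{gi}X_{gi}'$, and read the index $i$ modulo $N_g$. For $0\le m<N_g$ define
\begin{equation}\label{eq:d}
d_{g,m}=\frac1{N_g}\sum_{i=1}^{N_g}W_{g,i+m}\cdots W_{g,i+1}X_{gi}Y_{gi},\qquad
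\bar d_m=\frac1{G_m}\sum_{g:N_g>m}d_{g,m}.
\end{equation}
An empty product is $I$, and $\bar d_m=0$ when $G_m=0$. The mean of $d_{g,m}$ is $\mu_m=\E[(I-Q_g)^mQ_g\beta_g]$, and
\begin{equation}\label{eq:bias}
\Big\|\beta-\sum_{m<M}\mu_m\Big\|=\left\|\E[(I-Q_g)^M\beta_g]\right\|\le\E(1-\lambda_g)^M .
\end{equation}
This proves \eqref{eq:series}. The proposed estimator is $\tilde\beta(M)=\sum_{m<M}\bar d_m$, where $M=\infty$ is allowed. For the lower bounds, put
\[
\tau=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \tau_m=\frac{2\tau^m}{1+\tau^{2m}}\in[\tau^m,2\tau^m].
\]

\begin{theorem}\label{thm:finite}
Under Assumptions \ref{a:sampling}--\ref{a:ab}, for every $G$ and all given sizes $N_1,\ldots,N_G$,
\[
\frac18\sup_{m\ge0}\frac{\tau_m^2}{1+G_m}\;\le\;\RR\;\le\;\sup\E\big(c'\tilde\beta(\infty)-\theta\big)^2\;\le\;\frac{8(1+\sigma)^2}{a}\sum_{m\ge0}\frac{(1-a)^m}{1+G_m}.
\]
For independent and identically distributed sizes, the lower bound holds with $GS_m$ in place of $G_m$, and the upper bound with $GS_m$ in place of $1+G_m$.
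\end{theorem}

Neither bound compares $N_g$ with $k$. The number of regressors matters only through the constraint $ka<1$.

\begin{corollary}\label{cor:design}
Let Assumptions \ref{a:sampling}--\ref{a:ab} hold.
\begin{enumerate}
\item[(i)] Along a sequence of given sizes, $\RR\to0$ if and only if $G_m\to\infty$ for every $m$.
\item[(ii)] If the total sample size is at most $n$, the smallest $\RR$ over designs with equal sizes is $\asymp(\log n)/n$. The smallest $\RR$ over all designs is $\asymp1/n$.
\item[(iii)] Fix $k$, $b$ and a law for independent sizes. Then $\RR=O(1/G)$ for every admissible $a$ if and only if $S_m^{1/m}\to1$.
\end{enumerate}
\end{corollary}

\subsection{The Critical Degree of Imbalance}

The two bounds in Theorem \ref{thm:finite} involve different geometric sequences, so they do not locate the threshold. The exact answer uses the following domain.

\begin{definition}\label{def:omega}
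For $0<\rho\le1-a$, let
\[
D=\bigcup_{t\in[a,b]}\Big\{\zeta\in\mathbb C:\ |\zeta-t|^2<\frac{1-\rho}{\rho}\,t(1-t)\Big\}.
\]
Let $u$ be continuous on $\overline D$ and harmonic on $D\setminus[a,b]$, with $u=0$ on $[a,b]$ and $u=1$ on $\partial D$. Put $\omega=\omega(a,b,\rho)=u(0)$.
\end{definition}

The set $D$ is open and bounded, and it contains $[a,b]$. It is convex, being the projection of a convex set of pairs $(\zeta,t)$. The origin lies in $D$ when $\rho<1-a$, and then $0<\omega<1$. It lies on $\partial D$ when $\rho=1-a$, and then $\omega=1$. Equivalently, $\omega$ is the probability that planar Brownian motion from the origin reaches $\partial D$ before $[a,b]$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:sampling}--\ref{a:ab} hold, and let the sizes be independent draws from a fixed law. The following hold as $G\to\infty$.
\begin{enumerate}
\item[(i)] If $\sum_m(1-a)^m/S_m<\infty$, then $\RR\asymp1/G$. In particular, this is so if $S_m^{1/m}\to\rho>1-a$.
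\item[(ii)] If $S_m^{1/m}\to\rho\in(0,1-a]$, then $\RR=G^{-\omega(a,b,\rho)+o(1)}$.
\item[(iii)] If every $S_m$ is positive and $S_{m+1}/S_m\to0$, then $\RR=\tau^{(2+o(1))m_G}$, where $m_G=\min\{m:GS_m\le1\}$.
\item[(iv)] If the largest possible size is $M<\infty$, then $\RR\to\tau_M^2$, and two laws with $\theta=\pm\tau_M$ give the same distribution of the data.
\end{enumerate}
\end{theorem}

The threshold has a simple interpretation. A dummy with frequency $a$ is absent from the first $m$ observations with probability $(1-a)^m$. The clusters in which this happens must be represented by the fraction $S_m$ of them that have further observations. Part (ii) shows that no estimator escapes this comparison. The upper bounds show that general regressors, dependent errors and misspecification do not worsen the rates in the theorem, since all the lower bounds come from dummy regressors with no errors.

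\textit{Example 3}: Let the regressors be the indicators of two groups, with the share of each group lying in $[0.1,0.9]$. Geometric sizes give the rate $\sqrt G$ if their mean exceeds 10, and a polynomially slower rate if it is below 10. Zero-truncated Poisson sizes have $m_G\sim\log G/\log\log G$, so they give no polynomial rate, whatever their mean. Any Pareto tail gives the rate $\sqrt G$.

\begin{remark}\label{rem:informative}
If the law of the type may depend on the size, then $\theta$ is unidentified for every size distribution. Indeed, use the measure $\nu_n$ of Result \ref{res:facts} in Lemma \ref{lem:dummy}, with $\pi=|\nu_n|$, for the clusters of size $n$. This gives two observationally equivalent laws with $\theta=\pm\E[\tau_{N_g}]$.
\end{remark}

\section{Model with Nearly Collinear Regressors}\label{sec:ill}

A regressor may hardly vary in the population of some clusters. We now replace Assumption \ref{a:ab} by a population version of the moment condition of \cite{dey}. The strength of the error dependence, which played no role in Theorem \ref{thm:main}, then enters the threshold.

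\subsection{Cluster Sizes with a Pareto Tail}

\begin{assumption}\label{a:moment}
$\E[\lambda_g^{-p}]\le A$, where $p>0$ and $A>(2k)^p$.
\end{assumption}

Some lower bound on $A$ is needed for the model to be nonempty, because $\lambda_g\le1/k$.

\begin{assumption}\label{a:dependence}
$\E[\epsilon_g\mid N_g,\xi_g,X_g]=0$. The matrix $\Omega_g=\E[\epsilon_g\epsilon_g'\mid N_g,\xi_g,X_g]$ has diagonal elements at most $\sigma^2$, and $\lambda_{\max}(\Omega_g)\le\sigma^2N_g^\delta$, where $\sigma>0$ and $0\le\delta\le1$.
\end{assumption}

The cases $\delta=0$, $0<\delta<1$ and $\delta=1$ correspond to weak, semi-strong and strong dependence in \cite{dey}. Given Assumptions \ref{a:sampling} and \ref{a:scale}, this assumption implies Assumption \ref{a:errors}.

\begin{assumption}\label{a:pareto}
The sizes are independent draws from a law with $S_m\asymp(1+m)^{-s}$, where $s\ge1$.
\end{assumption}

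\begin{theorem}\label{thm:pareto}
Under Assumptions \ref{a:sampling}, \ref{a:scale} and \ref{a:moment}--\ref{a:pareto}, $\RR=O(1/G)$ if and only if $p\ge s+\delta$. If $p>s+\delta-1$, then
\[
\RR\asymp G^{-\min\{1,\;2p/(p+s+\delta)\}}.
\]
The upper bound in this display holds for every $p>0$.
\end{theorem}

Zipf's law is the case $s=1$, and there the theorem gives the exact order for every $p>1$ and every $\delta$. For the rate $\sqrt G$, one moment of $Q_g^{-1}$ is necessary and sufficient under weak dependence, and two under strong dependence.

\subsection{Testing General Linear Hypotheses}

Consider $H_0:R\beta=r_0$, where $R$ is a known $q\times k$ matrix. We keep the terms that are estimated from at least $\sqrt G$ clusters. Let
\[
\hat M=\min\{m:G_m<\sqrt G\},\qquad \tilde\beta=\tilde\beta(\hat M),
\]
\[
\hat\psi_g=\sum_{m<\hat M\wedge N_g}\frac{G}{G_m}\,(d_{g,m}-\bar d_m),\qquad \hat V=\frac1G\sum_{g=1}^G\hat\psi_g\hat\psi_g'.
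\]
These formulas do not involve $a$, $b$, $p$, $\delta$, $\sigma$ or the law of the sizes.

\begin{theorem}\label{thm:wald}
Fix a law satisfying Assumptions \ref{a:sampling}--\ref{a:errors}, with independent and identically distributed sizes. Suppose that either
\begin{enumerate}
\item[(i)] Assumption \ref{a:ab} holds and $\sum_m(1-a)^m/S_m<\infty$, or
\item[(ii)] Assumptions \ref{a:moment}--\ref{a:pareto} hold with $p\ge s+\delta$.
\end{enumerate}
Then $\psi_g=\sum_{m<N_g}(d_{g,m}-\mu_m)/S_m$ has a finite covariance matrix $V$, and
\[
\sqrt G(\tilde\beta-\beta)\xrightarrow{d}N_k(0,V),\qquad \hat V\xrightarrow{P}V .
\]
If $RVR'$ is nonsingular, then under $H_0$,
\[
G(R\tilde\beta-r_0)'(R\hat VR')^{-1}(R\tilde\beta-r_0)\xrightarrow{d}\chi^2_q .
\]
\end{theorem}

\subsection{Pooled Ordinary Least Squares}

The usual estimators can be inconsistent under the conditions of Theorem \ref{thm:wald}.

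\begin{result}\label{res:pols}
Let $k=1$ and $\epsilon_g=0$, with independent and identically distributed sizes of finite mean. Let $X_{gi}$ be Bernoulli with parameter $t_g$, where $(t_g,\beta_g)$ equals $(a,-1)$ or $(b,1)$ with equal probability, independently of $N_g$. Then $\beta=0$. The POLS estimator and the average of the cluster estimates that exist converge almost surely to, respectively,
\[
\frac{b-a}{b+a}>0\qquad\text{and}\qquad\frac{\E[(1-a)^{N_g}-(1-b)^{N_g}]}{\E[2-(1-a)^{N_g}-(1-b)^{N_g}]}>0 .
\]
\end{result}

\section{Conclusion}\label{sec:conclusion}

When regressors are sampled within clusters and sizes are independent of types, inference on the mean coefficient does not require that each cluster can be fitted. It requires enough large clusters. We have located the threshold for exponential tails with well-conditioned regressors, and for Pareto tails with nearly collinear regressors. On the favorable side of either threshold, a Wald-type test is available. For well-conditioned regressors, equal sample sizes in a survey lose a logarithmic factor in minimax risk.

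Some questions remain open. We have not determined the factor $G^{o(1)}$ in Theorem \ref{thm:main}(ii), or the exact rate in Theorem \ref{thm:pareto} when $p\le s+\delta-1$. We do not claim that $V$ is the smallest possible asymptotic variance, and we have not studied the test in finite samples.

\section{Appendix}

Throughout, $K=1+\sigma$. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the constants in the assumptions, the law of the sizes, and auxiliary quantities declared fixed, but not on $G$.

\begin{result}\label{res:facts}
We use the following standard facts; see \cite{ahlfors} and \cite{ransford} for (ii) and (iii).
\begin{enumerate}
\item[(i)] Among polynomials of degree at most $m$ that equal $1$ at $0$, the least maximum modulus on $[a,b]$ is $\tau_m$. It is attained by $P_m(t)=\tau_mT_m\big(\frac{a+b-2t}{b-a}\big)$, where $T_m$ is the Chebyshev polynomial. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_m$ on $[a,b]$ of total variation $1$ with $\nu_m([a,b])=\tau_m$ and $\int t^jd\nu_m=0$ for $1\le j\le m$.
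\item[(ii)] Let $h$ be analytic on the closed region between two nested Jordan curves, with $|h|\le B_0$ on the inner curve and $|h|\le B_1$ on the outer one. Then $|h|\le B_0^{1-v}B_1^{v}$, where $v$ is harmonic with boundary values $0$ and $1$ on these curves.
\item[(iii)] There are $\ell>0$ and a conformal map $\varphi$ from $D\setminus[a,b]$ onto $\{1<|w|<e^\ell\}$, and $|\varphi|=e^{\ell u}$.
\item[(iv)] If $B$ is binomial with parameters $G$ and $S$, then $\E[1/(1+B)]\le1/(GS)$.
\end{enumerate}
\end{result}

For $\gamma,\zeta\in\mathbb C$, define $d_{g,m}(\gamma,\zeta)$ and $\bar d_m(\gamma,\zeta)$ by \eqref{eq:d}, with $W_{gi}=I-\gamma(X_{gi}X_{gi}'-\zeta I)$. The original definition is the case $(\gamma,\zeta)=(1,0)$. Put
\[
\mu_m(\gamma,\zeta)=\E\left[\{I-\gamma(Q_g-\zeta I)\}^mQ_g\beta_g\right],
\]
\[
f(\gamma,\zeta,t)=|1-\gamma(t-\zeta)|^2+|\gamma|^2t(1-t).
\]
The function $f$ is affine in $t$, and $f(1,0,t)=1-t$. Fix a unit vector $w\in\mathbb C^k$ and let $t=w^*Q_gw$. By Assumption \ref{a:scale},
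\begin{equation}\label{eq:contract}
\E\left[\|W_{gi}w\|^2\mid\xi_g\right]\le|1+\gamma\zeta|^2-2t\operatorname{Re}\{\bar\gamma(1+\gamma\zeta)\}+|\gamma|^2t=f(\gamma,\zeta,t).
\end{equation}
Equality holds for a single Bernoulli regressor. This is why a dummy is least favorable.

\begin{lemma}\label{lem:series}
Let Assumptions \ref{a:sampling}--\ref{a:ab} hold and suppose $r=\max_{t\in[a,b]}f(\gamma,\zeta,t)<1$. Given the sizes, $d_{g,m}(\gamma,\zeta)$ has mean $\mu_m(\gamma,\zeta)$, we have $\E|c'd_{g,m}(\gamma,\zeta)|^2\le K^2r^m$, and
\[
\E\Big|\sum_{m\ge0}c'\{\bar d_m(\gamma,\zeta)-\mu_m(\gamma,\zeta)\}\Big|^2\le\frac{8K^2}{1-r}\sum_{m\ge0}\frac{r^m}{1+G_m}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:series}}

For $m<N_g$, the product $\Pi=W_{g,i+m}\cdots W_{g,i+1}$ is $\mathcal F_{gi}$-measurable, and its factors are independent given the type. Assumptions \ref{a:scale} and \ref{a:errors} give
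\[
\E[X_{gi}Y_{gi}\mid\mathcal F_{gi}]=Q_g\beta_g,\qquad \E\left[\|X_{gi}Y_{gi}\|^2\mid\mathcal F_{gi}\right]\le K^2 .
\]
The first identity gives the mean. The second, with $m$ applications of \eqref{eq:contract}, gives
\[
\E|c'\Pi X_{gi}Y_{gi}|^2\le K^2\,\E\|\Pi'c\|^2\le K^2r^m .
\]
Averaging over $i$ preserves this bound.

Let $N^*=\max_gN_g$. Exactly $G_{m\vee l}$ clusters have size greater than both $m$ and $l$. By independence across clusters and Minkowski's inequality, the variance of the sum in the lemma is at most
\begin{equation}\label{eq:double}
K^2\sum_g\Big(\sum_{m<N_g}\frac{r^{m/2}}{G_m}\Big)^2=K^2\sum_{m,l<N^*}\frac{r^{(m+l)/2}}{G_{m\wedge l}}\le\frac{4K^2}{1-r}\sum_{m<N^*}\frac{r^m}{G_m}.
\end{equation}
Here we used $1-\sqrt r\ge(1-r)/2$. The squared bias is at most
\[
K^2\Big(\sum_{m\ge N^*}r^{m/2}\Big)^2\le\frac{4K^2}{1-r}\sum_{m\ge N^*}r^m .
\]
Finally, $1/G_m\le2/(1+G_m)$ for $m<N^*$, and $G_m=0$ for $m\ge N^*$. \hfill\qed

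\medskip
All the lower bounds use the following two-point inequality. Suppose that two laws in the model have $\theta=\pm\theta_0$ and data densities $p_\pm$. Suppose also that the Hellinger affinity for cluster $g$ is at least $1-I_g$, where $0\le I_g\le1$. Minimizing the average of the two risks pointwise, and then applying the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:twopoint}
\RR\ge\theta_0^2\int\frac{2p_+p_-}{p_++p_-}\ge\theta_0^2\Big(\int\sqrt{p_+p_-}\Big)^2\ge\theta_0^2\Big(1-2\sum_gI_g\Big).
\end{equation}

\begin{lemma}\label{lem:dummy}
Let $\pi$ be a probability measure and $\nu$ a signed measure on $[a,b]$, with $|\nu|\le\pi$. Put $B_{nj}(t)=\binom njt^j(1-t)^{n-j}$ and
\[
I(n)=\sum_{j=1}^n\frac{\left(\int B_{nj}\,d\nu\right)^2}{\int B_{nj}\,d\pi}.
\]
Under Assumptions \ref{a:sampling}--\ref{a:ab}, $\RR\ge\nu([a,b])^2\{1-2\sum_gI(N_g)\}$. For independent and identically distributed sizes, the same holds with $\E I(N_g)$ in place of $I(N_g)$.
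\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:dummy}}

Extend $c$ to an orthonormal basis $c,e_2,\ldots,e_k$. For $t\in[a,b]$, let $F_t$ put mass $t$ at $c$, mass $(1-t)a/(1-b)$ at each $e_j$, and the rest at $0$. The rest is nonnegative because $(k-1)a\le1-b$. If $k\ge2$, then $a+b\le1$, so $a(1-a)\le b(1-b)$ and $(1-t)a/(1-b)\in[a,b]$. Thus $F_t$ satisfies Assumptions \ref{a:scale} and \ref{a:ab}.

Take $\epsilon_g=0$ and $\xi_g=(zc,F_t)$, where $(t,z)\in[a,b]\times\{-1,1\}$ has law $\frac12(\pi\pm z\nu)(dt)$. The two laws have $\theta=\pm\nu([a,b])$. In a cluster of size $n$, let $J$ count the regressor vectors equal to $c$. Given $J$, the law of $X_g$ does not depend on $(t,z)$. The outcomes reveal $z$ if $J\ge1$, and reveal nothing otherwise. Write $\pi_j=\int B_{nj}d\pi$ and $\bar\nu_j=\int B_{nj}d\nu$. The affinity equals
\[
\pi_0+\sum_{j=1}^n(\pi_j^2-\bar\nu_j^2)^{1/2}\ge1-I(n).
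\]
For random sizes, the affinity is averaged over $n$. Now apply \eqref{eq:twopoint}. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:finite}}

The upper bound is Lemma \ref{lem:series} with $(\gamma,\zeta)=(1,0)$ and $r=1-a$, together with \eqref{eq:series}. For random sizes, use Result \ref{res:facts}(iv).

For the lower bound, take $\pi=|\nu_m|$ and $\nu=\kappa\nu_m$ in Lemma \ref{lem:dummy}, where $0<\kappa\le1$. For $1\le j\le n\le m$, the polynomial $B_{nj}$ is a combination of $t,\ldots,t^m$. Hence $I(n)=0$ for $n\le m$. For every $n$ we have $I(n)\le\kappa^2$. Therefore
\begin{equation}\label{eq:cheblower}
\RR\ge\kappa^2\tau_m^2(1-2\kappa^2G_m).
\end{equation}
Choose $\kappa^2=1/\{4(1+G_m)\}$. For random sizes, replace $G_m$ by $GS_m$. \hfill\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:design}}

Part (i) follows from Theorem \ref{thm:finite} and dominated convergence.

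For (ii), a common size $N$ gives $8\RR\ge\max\{\tau^{2N},1/(1+n/N)\}$. The first term is at least $n^{-1/2}$ if $N\le(\log n)/\{4\log(1/\tau)\}$. Otherwise the second is at least a constant multiple of $(\log n)/n$. The choice $N=\lceil a^{-1}\log n\rceil$, $G=\lfloor n/N\rfloor$ attains this order. For unequal sizes, take $G=\lfloor an/2\rfloor$ and $G_m=\lfloor G(1-a/2)^m\rfloor$. The total sample size is $\sum_mG_m\le n$, and the upper bound is $O(1/n)$. Every design has $8\RR\ge1/(1+n)$.

For (iii), if $S_m^{1/m}\to1$, then $\sum_m(1-a)^m/S_m<\infty$ for every $a$. Otherwise choose $a$ so small that $\tau^2>\liminf S_m^{1/m}$. If some $S_m$ is zero, $\RR$ does not tend to zero. If not, taking $G=\lceil1/S_m\rceil$ gives $G\RR\ge\tau^{2m}/(24S_m)$, which is unbounded in $m$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}}

Part (i) follows from Theorem \ref{thm:finite}. Steps 1--3 prove (ii), and Step 4 proves (iii) and (iv).

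\textit{Step 1: estimation outside $D$.} For a signed measure $\nu$ on $[a,b]$, let
\[
H_\nu(\zeta)=\int\frac{t}{t-\zeta}\,d\nu(t).
\]
Define $\nu^\circ(B)=\E[c'\mathbf 1_B(Q_g)\beta_g]$, where $\mathbf 1_B(Q_g)$ is a spectral projection. By the Cauchy--Schwarz inequality, $\nu^\circ$ has total variation at most $1$. Also,
\[
H_{\nu^\circ}(\zeta)=\E[c'(Q_g-\zeta I)^{-1}Q_g\beta_g],\qquad H_{\nu^\circ}(0)=\theta .
\]
Since $f$ is convex in $\gamma$ and affine in $t$, the minimax theorem gives
\[
r(\zeta):=\min_{\gamma\in\mathbb C}\max_{t\in[a,b]}f=\max_{t\in[a,b]}\min_{\gamma\in\mathbb C}f=\max_{t\in[a,b]}\frac{t(1-t)}{t(1-t)+|\zeta-t|^2}.
\]
Thus $r(\zeta)<\rho$ for $\zeta\notin\overline D$. The minimizer $\gamma(\zeta)$ is unique by strict convexity, and it satisfies $|\gamma(\zeta)|^2a(1-a)\le1$. It is therefore continuous in $\zeta$. For $\gamma=\gamma(\zeta)$ and $\zeta\notin\overline D$, the eigenvalues of $I-\gamma(Q_g-\zeta I)$ have modulus at most $\sqrt{r(\zeta)}<1$. Summing the geometric series gives
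\[
H_{\nu^\circ}(\zeta)=\gamma(\zeta)\sum_{m\ge0}c'\mu_m(\gamma(\zeta),\zeta).
\]
Let $\hat H(\zeta)$ be this expression with $\bar d_m$ in place of $\mu_m$.

Let $d_0=\dist([a,b],\partial D)$ and fix $0<\kappa<\min(a,d_0)$. Write $\Gamma_\kappa=\{\zeta:\dist(\zeta,D)=\kappa\}$, a convex curve. By compactness, $r_*=\max_{\Gamma_\kappa}r<\rho$. Lemma \ref{lem:series} and Result \ref{res:facts}(iv) give, uniformly over the model and over $\zeta\in\Gamma_\kappa$,
\begin{equation}\label{eq:Hhat}
\E|\hat H(\zeta)-H_{\nu^\circ}(\zeta)|^2\le\frac CG\sum_m\frac{r_*^m}{S_m}\le\frac CG .
\end{equation}

\textit{Step 2: continuation to the origin.} Among signed measures of total variation at most $1$, choose $\hat\nu$ to minimize $\int_{\Gamma_\kappa}|H_\nu-\hat H|\,|d\zeta|$ to within $G^{-1/2}$. The choice can be made measurably, by using a countable family whose transforms are dense in this norm. The estimator is $\hat\theta=H_{\hat\nu}(0)$.

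Put $h=H_{\hat\nu}-H_{\nu^\circ}$ and $Z=\int_{\Gamma_\kappa}|h|\,|d\zeta|$. The triangle inequality and \eqref{eq:Hhat} give $\E Z^2\le C/G$. The function $h$ is analytic off $[a,b]$ and vanishes at infinity. By Cauchy's formula, $|h|\le Z/(2\pi\kappa)$ on $\Gamma_{2\kappa}$. On the curve $\Sigma_\kappa=\{\zeta:\dist(\zeta,[a,b])=\kappa\}$ we have $|h|\le2/\kappa$.

Let $u_\kappa$ be harmonic between $\Sigma_\kappa$ and $\Gamma_{2\kappa}$, with boundary values $0$ and $1$ respectively. Result \ref{res:facts}(ii) and Jensen's inequality yield
\[
\E(\hat\theta-\theta)^2=\E|h(0)|^2\le C\,\E Z^{2u_\kappa(0)}\le CG^{-u_\kappa(0)} .
\]

It remains to show that $\liminf_{\kappa\to0}u_\kappa(0)\ge\omega$. Given $z\in\partial D$, move a supporting line of $D$ at $z$ outward by $2\kappa$. The distance to this line is affine inside $\Gamma_{2\kappa}$. It is nonnegative on $\Gamma_{2\kappa}$ and at least $d_0$ on $\Sigma_\kappa$. The maximum principle gives $1-u_\kappa(z)\le2\kappa/d_0$. Applying the maximum principle again, between $\Sigma_\kappa$ and $\partial D$, gives
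\[
u(0)-u_\kappa(0)\le\max\Big\{\max_{\Sigma_\kappa}u,\ 2\kappa/d_0\Big\}\to0\qquad\text{as }\kappa\to0 .
\]
Hence $\RR\le G^{-\omega+o(1)}$.

\textit{Step 3: the lower bound.} If $\rho=1-a$, Theorem \ref{thm:finite} with $m=0$ suffices. Let $\rho<1-a$, and rotate $\varphi$ so that $\varphi(0)=e^{\ell\omega}$. Fix $x\in(\omega,1)$. The level set $\Gamma=\{u=x\}$ is an analytic Jordan curve in $D$ that encloses both $[a,b]$ and $0$.

For an integer $L\ge1$ and a polynomial $P$, define
\[
\Lambda(P)=\frac1{2\pi i}\oint_{\Sigma_\kappa}P(\zeta)\varphi(\zeta)^{-L}\frac{d\zeta}{\zeta},
\]
which is the same for all small $\kappa$. Since $|\varphi|>1$, letting $\kappa\to0$ gives $|\Lambda(P)|\le a^{-1}\max_{[a,b]}|P|$. So $\Lambda$ is represented by a complex measure on $[a,b]$ of total variation at most $1/a$. Let $\nu$ be $-a/2$ times its real part, so that $|\nu|([a,b])\le1/2$.

Moving the contour to $\Gamma$ crosses only the pole at $0$. For real polynomials $P$, this gives
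\begin{equation}\label{eq:residue}
\Big|\int P\,d\nu-\frac a2P(0)e^{-\ell\omega L}\Big|\le Ce^{-\ell xL}\int_\Gamma|P(\zeta)|\,|d\zeta| ,
\end{equation}
with $C$ independent of $P$ and $L$. Taking $P=1$ shows that $\nu([a,b])\ge\frac a4e^{-\ell\omega L}$ for large $L$. For $j\ge1$ we have $B_{nj}(0)=0$, so
\[
\Big(\int B_{nj}\,d\nu\Big)^2\le Ce^{-2\ell xL}\int_\Gamma|B_{nj}(\zeta)|^2\,|d\zeta| .
\]
By the binomial theorem,
\begin{equation}\label{eq:chisq}
\sum_{j=0}^n\frac{|B_{nj}(\zeta)|^2}{B_{nj}(t)}=\Big(\frac{|\zeta|^2}{t}+\frac{|1-\zeta|^2}{1-t}\Big)^n=\Big(1+\frac{|\zeta-t|^2}{t(1-t)}\Big)^n .
\end{equation}

The curve $\Gamma$ is a compact subset of $D$. Hence there are a finite set $\mathcal T\subset[a,b]$ and a number $y<1/\rho$ with the following property: for each $\zeta\in\Gamma$, some $t\in\mathcal T$ makes \eqref{eq:chisq} at most $y^n$ for all $n$. Let $\pi$ be $|\nu|$ plus the remaining mass spread evenly over $\mathcal T$. Then $\int B_{nj}d\pi\ge B_{nj}(t)/(2|\mathcal T|)$ for every $t\in\mathcal T$. Choosing $t$ separately for each $\zeta$ under the integral, we obtain $I(n)\le Ce^{-2\ell xL}y^n$.

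Since $y<1/\rho$, we have $\E y^{N_g}<\infty$, and so $\E I(N_g)\le C_1e^{-2\ell xL}$ for a constant $C_1$. Take the least $L$ for which this bound is at most $1/(4G)$. For large $G$, Lemma \ref{lem:dummy} gives $\RR\ge G^{-\omega/x}/C$. Letting $x\uparrow1$ completes the proof of (ii).

\textit{Step 4: light tails.} Write $1-P_M(t)=t\sum_{m<M}\alpha_m(1-t)^m$. Cauchy's estimates on the circle $|1-t|=2$ give $\sum_m|\alpha_m|\le C_2^M$, where $C_2$ depends only on $a$ and $b$. Moreover,
\[
\Big|\theta-\sum_{m<M}\alpha_mc'\mu_m\Big|=\left|\E[c'P_M(Q_g)\beta_g]\right|\le\tau_M .
\]
Given the sizes, $\E|c'(\bar d_m-\mu_m)|^2\le2K^2/(1+G_m)$ by Lemma \ref{lem:series}. The estimator $\sum_{m<M}\alpha_mc'\bar d_m$ therefore shows that
\begin{equation}\label{eq:chebupper}
\sqrt\RR\le\tau_M+KC_2^M\sqrt{2/(GS_{M-1})}.
\end{equation}

In case (iv), this gives $\limsup\RR\le\tau_M^2$. Conversely, \eqref{eq:cheblower} with $m=M$ and $\kappa=1$ gives $\RR\ge\tau_M^2$. The two laws used there have affinity one, so they give the same distribution of the data.

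In case (iii), Theorem \ref{thm:finite} gives $\RR\ge\tau^{2m_G}/16$. Fix $\kappa\in(0,1)$ and let $M=\lceil(1-\kappa)m_G\rceil$. We have $GS_{m_G-1}>1$ and $S_{m+1}/S_m\to0$. Hence $GS_{M-1}\ge B^{m_G-M}$ for any fixed $B$ and all large $G$. The second term in \eqref{eq:chebupper} is then eventually below $\tau^M$, so $\RR\le9\tau^{2(1-\kappa)m_G}$. Let $\kappa\to0$. \hfill\qed

\medskip
The next lemma replaces Lemma \ref{lem:series} when $\lambda_g$ is not bounded below.

\begin{lemma}\label{lem:block}
Let Assumptions \ref{a:sampling}, \ref{a:scale}, \ref{a:dependence} and \ref{a:pareto} hold. If $l\le N_g$ and $0\le\alpha_0\le\cdots\le\alpha_{l-1}$ are numbers with $\alpha_m\le2/S_m$, then
\[
\E\Big[\Big(\sum_{m<l}\alpha_mc'd_{g,m}\Big)^2\,\Big|\,N_g,\xi_g\Big]\le C\min(l,1/\lambda_g)^{2s+\delta}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:block}}

Condition on $(N_g,\xi_g)$ and omit $g$. For an index $e$ modulo $N$, put $w_{e,0}=c$ and $w_{e,m+1}=W_{e-m}w_{e,m}$. For $m<N$, the vector $X_{e-m}$ is independent of $w_{e,m}$, and \eqref{eq:contract} gives
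\begin{equation}\label{eq:energy}
\E(X_{e-m}'w_{e,m})^2\le\E\|w_{e,m}\|^2-\E\|w_{e,m+1}\|^2 .
\end{equation}
In particular, $\E\|w_{e,m}\|^2\le(1-\lambda)^m$ for $m\le N$.

For $0\le l_0<l_1\le N$, we have
\[
\sum_{l_0\le m<l_1}c'd_m=\sum_iv_iY_i,\qquad v_i=\frac1N\sum_{l_0\le m<l_1}X_i'w_{i+m,m}.
\]
Since $X_{e-m}X_{e-m}'w_{e,m}=w_{e,m}-w_{e,m+1}$, the sum $\sum_iv_iX_i$ telescopes to $N^{-1}\sum_e(w_{e,l_0}-w_{e,l_1})$. Its second moment is at most $4(1-\lambda)^{l_0}$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\E\sum_iv_i^2\le\frac{l_1-l_0}{N}(1-\lambda)^{l_0}.
\]
Assumption \ref{a:dependence} and the inequality $N^{\delta-1}(l_1-l_0)\le(l_1-l_0)^\delta$ now give
\begin{equation}\label{eq:block}
\E\Big(\sum_{l_0\le m<l_1}c'd_m\Big)^2\le\{4+\sigma^2(l_1-l_0)^\delta\}(1-\lambda)^{l_0}.
\end{equation}

Split $[0,l)$ into its intersections with the blocks $[2^j-1,2^{j+1}-1)$, for $j\ge0$ with $2^j\le l$. The weights are nondecreasing. So the weighted sum over each piece is a nonnegative combination of sums over its final segments, with coefficients totaling at most $C2^{js}$. By \eqref{eq:block} and Minkowski's inequality, the $L^2$ norm of the whole sum is at most
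\[
C\sum_{2^j\le l}2^{j(s+\delta/2)}e^{-\lambda2^{j-1}}\le C\min(l,1/\lambda)^{s+\delta/2}.
\]
\hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:pareto}}

Assumption \ref{a:pareto} implies, for $x\ge1$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\E\min(N_g,x)^y&\le Cx^{y-s}&&\text{if }y>s,\\
\E[N_g^y;\,N_g>x]&\le Cx^{y-s}&&\text{if }0\le y<s.
\end{aligned}
\end{equation}

\textit{Step 1: the upper bound.} Use the estimator $G^{-1}\sum_g\sum_{m<M\wedge N_g}c'd_{g,m}/S_m$. Its mean is $\sum_{m<M}c'\mu_m$. By \eqref{eq:bias}, its bias is at most $\E e^{-M\lambda_g}\le CM^{-p}$. By Lemma \ref{lem:block}, independence of size and type, and \eqref{eq:tails}, its variance is at most
\[
\frac CG\,\E\min(N_g,M,1/\lambda_g)^{2s+\delta}\le\frac CG\,\E\min(M,1/\lambda_g)^{s+\delta}\le\frac CG\,M^{\max(s+\delta-p,\,0)} .
\]
Take $M=\lceil G^{1/(p+s+\delta)}\rceil$.

\textit{Step 2: two laws.} Fix $p_0\ge p$ with $p_0>s+\delta-1$, and fix $0<\eta<p_0+1-s-\delta$. We show that
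\begin{equation}\label{eq:paretolower}
\RR\ge G^{-2p_0/(p_0+s+\delta)}/C .
\end{equation}
Choose orthonormal coordinates in which $c$ is the first basis vector, and let $m\ge2$ be real. Under $F^t$, the first regressor equals $2^{-1/2}$ with probability $t$, and $(2m)^{-1/2}$ otherwise. The other regressors are independent fair signs times $(2k)^{-1/2}$. Then $\|x\|\le1$, and the Gram matrix is diagonal with first entry at least $\max(t,1/m)/2$.

For a small fixed $\kappa>0$, let the type be
\[
\begin{array}{ll}
(\pm c,F^0)&\text{with probability }w=\kappa m^{-p_0},\\[2pt]
(0,F^{2^{-j}})&\text{with probability }\kappa2^{-jp_0}(2^j/m)^\eta,\quad\text{for }2\le2^j\le m,\\[2pt]
(0,F^1)&\text{otherwise.}
\end{array}
\]
The sign distinguishes the two laws, so $\theta=\pm w$. The first two lines have total probability at most $C\kappa$, and $\E\lambda_g^{-p}\le(2k)^p+C\kappa$, with $C$ independent of $m$ and $\kappa$. For small $\kappa$, the laws are therefore well defined and satisfy Assumption \ref{a:moment}.

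In a cluster of size $n$, draw the errors independently of the type and the regressors from $N(0,\Omega)$, where
\[
\Omega=\tfrac12\sigma^2(I+n^{\delta-1}\mathbf 1\mathbf 1').
\]
Then Assumption \ref{a:dependence} holds.

\textit{Step 3: their distance.} The two laws of a cluster of size $n$ differ only on the event that its first regressor always takes the small value. On this event, the subprobability densities of $Y_g$ are $w_n\phi_0+w\phi_\pm$, whatever the other regressors. Here $\phi_0$ and $\phi_\pm$ are normal densities with covariance $\Omega$ and means $0$ and $\pm(2m)^{-1/2}\mathbf 1$. The weight $w_n$ is the probability that the event occurs and $\beta_g=0$. For $n\le m/2$, the type with $n<2^j\le2n$ shows that $w_n\ge n^{-p_0}(n/m)^\eta/C$. Put
\[
z_n^2=\frac{\mathbf 1'\Omega^{-1}\mathbf 1}{2m}\le\frac{n^{1-\delta}}{\sigma^2m}.
\]

Let $h_n^2$ be the squared Hellinger distance for size $n$, so that the affinity is $1-h_n^2/2$. For $n\le m/2$, the quantity $z_n$ is bounded, and
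\[
h_n^2\le\int\frac{w^2(\phi_+-\phi_-)^2}{4w_n\phi_0}=\frac{w^2\sinh(z_n^2)}{w_n}\le Cm^{\eta-2p_0-1}n^{p_0+1-\delta-\eta}.
\]
For every $n$, removing the common component gives
\[
h_n^2\le2w(1-e^{-z_n^2/2})\le w\min(2,z_n^2).
\]
For $N_g\le m/2$, apply the first bound in \eqref{eq:tails} with $y=p_0+1-\delta-\eta>s$. For $N_g>m/2$, apply the second, with $y=1-\delta$ if $\delta>0$ and with $y=0$ if $\delta=0$. Together these give
\[
\E h_{N_g}^2\le C_3m^{-(p_0+s+\delta)}
\]
for a constant $C_3$. For large $G$, take $m=(2C_3G)^{1/(p_0+s+\delta)}$. Then \eqref{eq:twopoint} gives $\RR\ge w^2/2$, which is \eqref{eq:paretolower}.

\textit{Step 4: conclusion.} We also have $\RR\ge1/(8G)$. To see this, take $F_g=F^1$, no errors, and $\beta_g\in\{c,-c\}$ with $\E[c'\beta_g]=\pm(4G)^{-1/2}$. Each cluster has affinity at least $1-1/(4G)$, and \eqref{eq:twopoint} applies.

If $p>s+\delta-1$, this bound and \eqref{eq:paretolower} with $p_0=p$ match Step 1. If $p\le s+\delta-1$, then \eqref{eq:paretolower} with $p_0=s+\delta-1/2$ shows that $G\RR\to\infty$. \hfill\qed

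\medskip
\noindent{\bf Proof of Theorem \ref{thm:wald}}

\textit{Step 1: two bounds.} Let $v(n)$ be the supremum of
\[
\E\Big[\Big(\sum_{m<l}\alpha_mc'd_{g,m}\Big)^2\,\Big|\,N_g=n\Big]
\]
over unit vectors $c$, integers $l\le n$, and nondecreasing weights with $0\le\alpha_m\le2/S_m$. We claim that
\begin{equation}\label{eq:two}
\E v(N_g)<\infty,\qquad \E(1-\lambda_g)^m=o(S_m).
\end{equation}

In case (i), Lemma \ref{lem:series} and the calculation in \eqref{eq:double} give $\E v(N_g)\le C\sum_m(1-a)^m/S_m$. The terms of this series tend to zero, which gives the second claim.

In case (ii), Lemma \ref{lem:block} and \eqref{eq:tails} give $\E v(N_g)\le C\,\E\lambda_g^{-s-\delta}<\infty$. By dominated convergence,
\[
m^s\,\E(1-\lambda_g)^m\le\E\left[\lambda_g^{-s}(m\lambda_g)^se^{-m\lambda_g}\right]\to0 .
\]
This proves \eqref{eq:two}. In particular, $V$ is finite.

\textit{Step 2: the weights.} Represent the events $\{N_g>m\}$ as $\{U_g<S_m\}$, with independent uniform variables $U_g$. Let $\mathcal E$ be the event that $\#\{g:U_g<i/G\}\ge3i/4$ for all integers $i\in[\sqrt G,G]$. By Chernoff's bound, $\PP(\mathcal E^c)\le Ge^{-\sqrt G/32}$.

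On $\mathcal E$, the inequality $GS_m>2\sqrt G$ implies $G_m\ge GS_m/2>\sqrt G$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:weights}
S_{\hat M}\le\frac2{\sqrt G},\qquad \alpha_m:=\frac G{G_m}\le\min\Big(\frac2{S_m},\sqrt G\Big)\quad\text{for }m<\hat M .
\end{equation}
The $\alpha_m$ are nondecreasing. Every $S_m$ is positive, so $\hat M\to\infty$ and $\alpha_m\to1/S_m$ in probability for each fixed $m$. By \eqref{eq:bias} and \eqref{eq:two}, $\beta-\sum_{m<\hat M}\mu_m=o_P(G^{-1/2})$. Therefore
\begin{equation}\label{eq:linear}
\sqrt G(\tilde\beta-\beta)=\frac1{\sqrt G}\sum_g\sum_{m<\hat M\wedge N_g}\alpha_m(d_{g,m}-\mu_m)+o_P(1).
\end{equation}

\textit{Step 3: normality.} Fix $L$, and let $\psi_g^L$ and $\hat\psi_g^L$ retain only the terms with $m<L$. The part of \eqref{eq:linear} with $m<L$ equals $G^{-1/2}\sum_g\psi_g^L+o_P(1)$. Given sizes that satisfy \eqref{eq:weights}, each coordinate of the remaining part has mean zero and variance at most
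\[
\Delta_L=\frac1G\sum_gv(N_g)\mathbf 1\{N_g>L\}.
\]
This holds because setting the first $L$ weights to zero keeps the weights nondecreasing. By \eqref{eq:two}, $\E\Delta_L\to0$ as $L\to\infty$, and in the same way $\psi_g^L\to\psi_g$ in $L^2$. Apply the central limit theorem to the independent and identically distributed $\psi_g^L$, and then let $L\to\infty$. This gives the normal limit.

\textit{Step 4: the variance estimator.} For fixed $L$, the law of large numbers gives $G^{-1}\sum_g\|\hat\psi_g^L-\psi_g^L\|^2\to0$ in probability. The remainder $\hat\psi_g-\hat\psi_g^L$ equals
\[
\sum_{L\le m<\hat M\wedge N_g}\alpha_m(d_{g,m}-\mu_m)\;-\;\frac1{\sqrt G}\sum_{g_1}\ \sum_{L\le m<\hat M\wedge N_g\wedge N_{g_1}}\frac{\alpha_m^2}{\sqrt G}\,(d_{g_1,m}-\mu_m).
\]
Under \eqref{eq:weights}, the weights $\alpha_m^2/\sqrt G$ are nondecreasing and at most $2/S_m$. Given such sizes, each coordinate of the two terms has second moment at most $v(N_g)\mathbf 1\{N_g>L\}$ and $\Delta_L$, respectively. The conditional mean of $G^{-1}\sum_g\|\hat\psi_g-\hat\psi_g^L\|^2$ is thus at most $4k\Delta_L$.

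Letting $G\to\infty$ and then $L\to\infty$ shows that $G^{-1}\sum_g\|\hat\psi_g-\psi_g\|^2\to0$ in probability. Hence $\hat V\to V$ in probability. The limit of the test statistic follows from Slutsky's theorem. \hfill\qed

\medskip
\noindent{\bf Proof of Result \ref{res:pols}}

Let $J_g=\sum_iX_{gi}$. The two estimators are
\[
\frac{\sum_gJ_g\beta_g}{\sum_gJ_g}\qquad\text{and}\qquad\frac{\sum_g\mathbf 1\{J_g\ge1\}\beta_g}{\sum_g\mathbf 1\{J_g\ge1\}}.
\]
Given $(N_g,t_g)$, the mean of $J_g$ is $N_gt_g$, and $J_g\ge1$ with probability $1-(1-t_g)^{N_g}$. The strong law of large numbers gives both limits. \hfill\qed

\end{document}
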